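\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{Regularization-robust preconditioning of linear parabolic problems
with distributed control and an end-time target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We consider the optimal control of a linear parabolic equation with bounded,
time-dependent coefficients, a control acting on the whole space-time cylinder
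and a target at the final time. The discretization consists of $N$ implicit
Euler steps and conforming finite element spaces which may change in every step.
Blank bounded the condition number of the reduced problem by $1+\gamma/\lambda$,
where $\lambda$ is the control cost and $\gamma$ is mesh independent.
We construct a preconditioner, a W-cycle over shorter and shorter time horizons,
which brings the condition number below $6.5$ for all $\lambda$, final times,
coefficients and meshes, provided that each Euler step is coercive and solved
exactly. For a nonnegative zero-order coefficient and equidistant steps, one
application takes $O(N)$ elliptic solves, with an absolute constant. With other
constants the same holds for time grids graded less than quadratically towards
the final time. For a negative zero-order coefficient our work bound contains an
exponential factor. If the diffusion is uniformly positive and the steps are
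small, a variant trades this factor for a bounded number of outlying eigenvalues.
We also obtain a preconditioner with absolute eigenvalue bounds for the
all-at-once system.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

To steer a parabolic equation close to a prescribed final state, one has to
choose a small weight $\lambda$ for the control cost. An iterative solver for
such a problem should therefore be insensitive to $\lambda$ as well as to the
discretization. It should also accept operators which vary in time, since
linearizing a nonlinear equation produces time-dependent coefficients and
adaptivity produces time-dependent meshes.

For a target given over the whole time horizon, mesh independent bounds for the
reduced problem were shown in \cite{MSS}, and preconditioners which are robust in
$\lambda$ were found in \cite{PSW}. For an end-time target the observation block
is highly singular, and less is known.
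The operator preconditioners of \cite{MNN,BSZ} are robust under limited
observation, but for parabolic problems one of their blocks couples all of space
and time. Mardal, Sogn and Takacs \cite{MST} invert a spectrally equivalent block
by diagonalization in time and obtain condition numbers of about $8.1$. They
treat the heat equation with constant diffusion and tensor product splines.
Kwok and Tognon \cite{KT} precondition the equation for the final value of the
adjoint by means of the spectral decomposition of the Laplacian.
ParaDiag methods with a terminal cost are analyzed in \cite{BSM} and, on the
continuous level, in \cite{Garai}. For end-time targets the analyses in
\cite{MST,KT,BSM,Garai} all separate time from space, so the spatial operator and
the spatial mesh have to be fixed.

Blank \cite{Blank} allows bounded time-dependent coefficients, an elliptic part
which need not be coercive, variable time steps and changing meshes.
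Theorem~3.1 of \cite{Blank} places the eigenvalues of the reduced Hessian in
$[\lambda,\lambda+\gamma]$, with $\gamma$ independent of the discretization.
The resulting bound on the number of CG-iterations grows like $\lambda^{-1/2}$.
For the all-at-once system, \cite{Blank} gives a preconditioner based on
\cite{GS}. Its eigenvalue bounds require the exact inverse of a space-time
matrix $W$, and a better approximation of $W$ is left as a possible improvement.

\medskip
Here we keep the setting of \cite{Blank}, with the control acting on the whole
domain, and remove the dependence on $\lambda$. The main observation is that the
problem on the last third of the time interval preconditions the whole problem
with condition number three, if the equation is dissipative. Two Chebyshev steps
make up for this factor, and together they cover only two thirds as many time
steps. The recursion therefore has a bounded condition number and linear cost.
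Polynomial stabilization of a recursion is the AMLI technique of Axelsson and
Vassilevski \cite{AV}, and W-cycles for regularized Hessians with coarsening in
space go back to \cite{DD}. To our knowledge the hierarchy of time horizons and
its two-level estimates are new. We know of no earlier preconditioner for
end-time targets which is proved to be robust in $\lambda$, at the cost of $O(N)$
elliptic solves, when coefficients or meshes vary in time.

Section~2 fixes the problem and the notation. Section~3 contains the construction
and the main result, Theorem~\ref{thm:main}. Its eigenvalue bound needs only
coercive, exactly solved Euler steps. The work is $O(N)$ solves if, in addition,
the zero-order coefficient is nonnegative and the time grid satisfies the grading
condition \eqref{grid}. We then give a cheaper variant on the space of final
values, a lower bound which explains the grading condition, and a result for
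negative zero-order coefficients and uniformly positive diffusion. In Section~4
we approximate $W$ and treat the all-at-once system. All results refer to exact
arithmetic, and no numerical experiments are reported.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{The control problem and its discretization}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain,
$Q=(0,T)\times\Omega$, $\lambda>0$ and $y_0,y_\Omega\in L^2(\Omega)$. We minimize
\[
 \tfrac12\norm{y(T)-y_\Omega}_{L^2(\Omega)}^2+\tfrac\lambda2\norm{u}_{L^2(Q)}^2
\]
subject to the weak form of
\[
 \partial_t y-\operatorname{div}(\alpha\nabla y)+cy=u\quad\text{in }Q,
 \qquad y(0)=y_0,
\]
with homogeneous Neumann boundary conditions, where $\alpha,c\in L^\infty(Q)$ and
$\alpha\ge0$. The scalar product of $L^2(\Omega)$ is written $(\cdot,\cdot)$.

We use the discretization of \cite{Blank}. Let $0=t_0<\dots<t_N=T$ and
$\tau_n=t_n-t_{n-1}$, and let $\alpha_n,c_n$ be the means of $\alpha,c$ over
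$(t_{n-1},t_n)$. Let $V_1,\dots,V_N$ be arbitrary nonzero finite dimensional
subspaces of $H^1(\Omega)$, with $L^2$-projections $\Pi_n$. Put
$b_n(v,\varphi)=(\alpha_n\nabla v,\nabla\varphi)+(c_nv,\varphi)$.
Throughout the paper $c_0$ is a real number with
\begin{equation}\label{standing}
 c\ge c_0\ \text{ a.e. in }Q,\qquad 1+\tau_nc_0>0\quad(n=1,\dots,N).
\end{equation}
This is what we mean by coercive Euler steps. If $c\ge0$, one can take $c_0=0$,
and the steps are not restricted. For $f\in L^2(\Omega)$ define $R_nf\in V_n$ by
\[
 (R_nf,\varphi)+\tau_nb_n(R_nf,\varphi)=(f,\varphi)\qquad\forall\varphi\in V_n.
\]
The symmetry of $b_n$ and the choice $\varphi=R_nf$ give
\begin{equation}\label{Rn}
 R_n=R_n^*=R_n\Pi_n,\qquad 0\le R_n\le(1+\tau_nc_0)^{-1}I .
\end{equation}
Inequalities between selfadjoint operators are meant for their quadratic forms.
We measure work in \emph{solves}. A solve is one application of some $R_n$,
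possibly with a positive constant added to $c_n$.

The discrete controls form the space $U=V_1\times\dots\times V_N$ with the
$L^2(Q)$-product $\langle u,v\rangle=\sum_n\tau_n(u_n,v_n)$. The discrete state
is given by $y_n=R_n(y_{n-1}+\tau_nu_n)$. For $y_0=0$ its final value is $Su$,
where $S:U\to V_N$ and its adjoint are
\[
 Su=\sum_{n=1}^N\tau_nR_N\cdots R_nu_n,\qquad (S^*x)_n=R_n\cdots R_Nx .
\]
With $g=\Pi_Ny_\Omega-R_N\cdots R_1y_0$, the optimal control solves the reduced
system
\begin{equation}\label{reduced}
 Fu=S^*g,\qquad F:=\lambda I+S^*S .
\end{equation}
The operator $F$ is called $F_{\tau,h}$ in \cite{Blank}. Applying it takes $2N$
solves.

For the unreduced system we fix bases $(\phi^{(n)}_k)_k$ of the spaces $V_n$,
with mass matrices $M_n$, and set
\[
 \cM=\blkdiag(M_n),\qquad D=\blkdiag(\tau_nI),\qquad
 \cM_T=\blkdiag(0,\dots,0,M_N).
\]
Let $\cK$ be block lower bidiagonal, with diagonal blocks
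$\tau_n^{-1}M_n+(b_n(\phi^{(n)}_l,\phi^{(n)}_k))_{k,l}$ and subdiagonal blocks
$-\tau_n^{-1}((\phi^{(n-1)}_l,\phi^{(n)}_k))_{k,l}$. For $y_0=0$ the state
equation for the coefficient vectors is $\cK\bar y=\cM\bar u$. The first-order
conditions for state, control and adjoint have the matrix
\begin{equation}\label{KKT}
 \cT=\begin{pmatrix}
 \cM_T&0&\cK^TD\\ 0&\lambda D\cM&-D\cM\\ D\cK&-D\cM&0
 \end{pmatrix}.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Eigenvalue estimates for the preconditioned reduced problem}

We first note that the estimate of \cite{Blank} cannot be improved without
changing the preconditioner. Define
\[
 \pi_n=\prod_{j=n}^N(1+\tau_jc_0)^{-1},\qquad
 \gamma_n=\sum_{j=n}^N\tau_j\pi_j^2,\qquad
 \gamma_{N+1}=0,\qquad \gamma=\gamma_1 .
\]
For $c_0=0$ we have $\gamma_n=T-t_{n-1}$ and $\gamma=T$. By \eqref{Rn},
$\norm{Su}\le\sum_n\tau_n\pi_n\norm{u_n}\le\sqrt\gamma\,\norm u$, so the
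eigenvalues of $F$ lie in $[\lambda,\lambda+\gamma]$. Suppose that $c\equiv c_0$,
that all $V_n$ contain the constants and that $N\ge2$. Then $u_n\equiv\pi_n$
gives equality, and $S$ has a nontrivial kernel. Hence the condition number of
$F$ is exactly $1+\gamma/\lambda$ in this case.

\subsection{A multilevel preconditioner over time horizons}

We fix a ratio $\theta\in(2,4)$ and put
\[
 a=\frac2{\sqrt\theta}-1\in(0,\tfrac12),\qquad
 \beta=\frac{\log2}{\log\theta}\in(\tfrac12,1).
\]
For $\theta=3$ this gives $1/a=3+2\sqrt3<6.5$ and $\beta<0.64$.
Let $L\ge0$ be the smallest integer with
$\gamma\theta^{-L}\le\max\{\lambda,\gamma_N\}$. The \emph{horizons} are
$s_\ell=\gamma\theta^{\ell-L}$, $\ell=0,\dots,L$.

To step $n$ we attach the interval $(\gamma_{n+1},\gamma_n]$, so that time is
measured backwards from $T$. A horizon may fall inside such an interval. We
therefore cut $(0,\gamma]$ at all points $\gamma_n$ and $s_\ell$ into
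\emph{cells}, numbered $k=1,2,\dots$ from the left. Let $w_k$ be the length of
cell $k$, let $n(k)$ be the step it belongs to, and let $m_\ell$ be the number of
cells in $(0,s_\ell]$. With $n=n(k)$ we set
\[
 Z_k=\begin{cases}(1+\tau_nc_0)R_n&\text{if $k$ is the first cell of step $n$,}\\
 \Pi_n&\text{otherwise.}\end{cases}
\]
Then \eqref{Rn} yields
\begin{equation}\label{Zk}
 0\le Z_k\le I,\qquad Z_k\Pi_{n(k)}=Z_k,\qquad
 Z_1\cdots Z_k=\pi_{n(k)}^{-1}R_N\cdots R_{n(k)} .
\end{equation}
On level $\ell$ we use the space
$U_\ell=V_{n(1)}\times\dots\times V_{n(m_\ell)}$ with the product
$\langle v,v'\rangle=\sum_kw_k(v_k,v_k')$, and the operators
\[
 S_\ell v=\sum_{k\le m_\ell}w_kZ_1\cdots Z_kv_k\in V_N,\qquad
 F_\ell=\lambda I+S_\ell^*S_\ell .
\]
Extension by zero makes $U_{\ell-1}$ a subspace of $U_\ell$, on which the
quadratic forms of $F_{\ell-1}$ and $F_\ell$ agree. Operators on $U_{\ell-1}$ are
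extended by zero to its orthogonal complement.

The finest level contains the original problem. The map $\cI:U\to U_L$,
$(\cI u)_k=u_{n(k)}/\pi_{n(k)}$, is an isometry, because the cells of step $n$
have total length $\tau_n\pi_n^2$. By \eqref{Zk} we have $S_L\cI=S$ and
$S_L^*=\cI S^*$. Hence $F_L\cI=\cI F$ and
\begin{equation}\label{finest}
 F^{-1}=\cI^*F_L^{-1}\cI .
\end{equation}

To connect two levels we cancel the effect of an early control by a late one.
The late control is the classical null control for a fully actuated equation,
namely a multiple of the free trajectory. For $\ell\ge1$, $m=m_{\ell-1}$ and
$v\in U_\ell$ put
\[
 z=\sum_{k=m+1}^{m_\ell}w_kZ_{m+1}\cdots Z_kv_k,\qquad
 (E_\ell v)_k=\begin{cases}
 v_k,&k>m,\\
 -s_{\ell-1}^{-1}\,\Pi_{n(k)}Z_{k+1}\cdots Z_m\,z,&k\le m,
 \end{cases}
\]
where an empty product is the identity.

\begin{lemma}\label{lem:E}
We have $S_\ell E_\ell=0$, $\ \ran(I-E_\ell)\subset U_{\ell-1}$ and
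$\norm{E_\ell}^2\le\theta$.
\end{lemma}

\begin{proof}
The cells $k>m$ contribute $Z_1\cdots Z_mz$ to $S_\ell E_\ell v$. By \eqref{Zk},
a cell $k\le m$ contributes $-(w_k/s_{\ell-1})Z_1\cdots Z_mz$. Since
$\sum_{k\le m}w_k=s_{\ell-1}$, the total vanishes. The second claim is part of
the definition. The $Z_k$ are contractions, so the Cauchy--Schwarz inequality
gives
\[
 \sum_{k\le m}w_k\norm{(E_\ell v)_k}^2\le\frac{\norm z^2}{s_{\ell-1}}
 \le\frac{s_\ell-s_{\ell-1}}{s_{\ell-1}}\sum_{k>m}w_k\norm{v_k}^2
 \le(\theta-1)\norm v^2 .
\]
The cells $k>m$ add at most $\norm v^2$.
\end{proof}

We use $X_\ell=I-\theta^{-1}E_\ell E_\ell^*$ as the error propagator of a
smoother. By Lemma~\ref{lem:E} it satisfies $0\le X_\ell\le I$, and its
corrections lie in the kernel of $S_\ell$. Smoothing in the kernel of the
dominant term is familiar from \cite{Hiptmair}, and the next proof follows the
usual two-grid pattern \cite{Vassilevski}.

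\begin{lemma}\label{lem:two}
For $\ell\ge1$ the operator
$B_\ell^\circ=X_\ell F_{\ell-1}^{-1}X_\ell+\lambda^{-1}(I-X_\ell^2)$ satisfies
$\theta^{-1}F_\ell^{-1}\le B_\ell^\circ\le F_\ell^{-1}$.
\end{lemma}

\begin{proof}
Write $E=E_\ell$, $X=X_\ell$ and $|v|^2=\langle F_\ell v,v\rangle$.
From $S_\ell E=0$ we get $F_\ell E=\lambda E$ and $E^*F_\ell=\lambda E^*$.
Hence $X$ commutes with $F_\ell$, and $(I-X^2)F_\ell=\lambda(I-X^2)$.
The operator $P=F_{\ell-1}^{-1}F_\ell$ is the $F_\ell$-orthogonal projection onto
$U_{\ell-1}$, and
\begin{equation}\label{error}
 I-B_\ell^\circ F_\ell=X(I-P)X .
\end{equation}
Let $e\in\ran(I-P)$. Since $e-Ee\in U_{\ell-1}$ and $\lambda\norm e^2\le|e|^2$,
\[
 |e|^2=\langle F_\ell e,Ee\rangle=\lambda\langle E^*e,e\rangle
 \le\sqrt\lambda\,\norm{E^*e}\,|e| .
\]
Thus $|e|^2\le\lambda\norm{E^*e}^2$. With $I-X^2\ge I-X=\theta^{-1}EE^*$ it
follows that
\[
 |Xe|^2=|e|^2-\lambda\langle(I-X^2)e,e\rangle
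 \le|e|^2-\theta^{-1}\lambda\norm{E^*e}^2\le(1-\theta^{-1})|e|^2 .
\]
The right-hand side of \eqref{error} is the product of $X(I-P)$ with its adjoint
in the $F_\ell$-product. Its eigenvalues therefore lie in $[0,1-\theta^{-1}]$.
\end{proof}

The factor $\theta$ lost in Lemma~\ref{lem:two} is recovered by a Chebyshev
polynomial of degree two, as in \cite{AV}. The function
$f(x)=1-(1-\sqrt\theta x)^2$ is concave and at most $1$, and
$f(a)=f(1)=\theta a$. For a positive definite $A$ and a selfadjoint $C$ we apply
$f$ to $A^{1/2}CA^{1/2}$ and obtain
\begin{equation}\label{cheb}
 aA^{-1}\le C\le A^{-1}\quad\Longrightarrow\quad
 \theta aA^{-1}\le2\sqrt\theta\,C-\theta\,CAC\le A^{-1}.
\end{equation}

It remains to treat level $0$. If $s_0\le\lambda$, then
$\lambda I\le F_0\le2\lambda I$. Otherwise $s_0\le\gamma_N$, so that $m_0=1$,
$U_0=V_N$ and $F_0=\lambda I+s_0Z_1^2$. We set
\begin{equation}\label{B0}
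 B_0=\begin{cases}(2\lambda)^{-1}I,&s_0\le\lambda,\\
 (\sqrt\lambda\,I+\sqrt{s_0}\,Z_1)^{-2},&s_0>\lambda.\end{cases}
\end{equation}
In both cases $\frac12F_0^{-1}\le B_0\le F_0^{-1}$. In the second case this
follows from $Z_1\ge0$ and $x^2+y^2\le(x+y)^2\le2(x^2+y^2)$ for $x,y\ge0$.
For $\zeta>0$ we have $(I+\zeta R_N)^{-1}=I-\zeta(R_N^{-1}+\zeta I)^{-1}$ on
$V_N$, and the last inverse is a solve with $c_N+\zeta/\tau_N$ in place of $c_N$.
So $B_0$ takes at most two solves.

The preconditioner is now defined by
\begin{equation}\label{B}
\begin{aligned}
 \widehat B_{\ell-1}&=2\sqrt\theta\,B_{\ell-1}
   -\theta\,B_{\ell-1}F_{\ell-1}B_{\ell-1},\\
 B_\ell&=X_\ell\widehat B_{\ell-1}X_\ell+\lambda^{-1}(I-X_\ell^2)
 \qquad(\ell=1,\dots,L),\\
 B&=\cI^*B_L\cI .
\end{aligned}
\end{equation}
It requires no eigenvalue estimates beyond the knowledge of $c_0$.

\begin{theorem}\label{thm:main}
Assume \eqref{standing} and let $\theta\in(2,4)$. Then $B$ is selfadjoint and
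positive definite on $U$, and all eigenvalues of $BF$ lie in
\[
 [a,1]=\bigl[\,2/\sqrt\theta-1,\ 1\,\bigr] .
\]
This holds in every space dimension, for all $\lambda$, $T$, $\alpha$, $c$, all
time grids and all spaces $V_n$. One application of $B$ takes at most
$40\Lambda$ solves and $O(\Lambda)$ projections $\Pi_n$ and vector updates in the
spaces $V_n$, where
\[
 \Lambda=\sum_{n=1}^N
 \min\Bigl\{\frac{\gamma}{\gamma_n},\,1+\frac\gamma\lambda\Bigr\}^{\beta}.
\]
\end{theorem}

\begin{proof}
We show $aF_\ell^{-1}\le B_\ell\le F_\ell^{-1}$ by induction. For $\ell=0$ this
holds because $a<\frac12$. If it holds for $\ell-1$, then \eqref{cheb} gives
$\theta aF_{\ell-1}^{-1}\le\widehat B_{\ell-1}\le F_{\ell-1}^{-1}$. Since
$\theta a\le1$ and $I-X_\ell^2\ge0$, we obtain
$\theta aB_\ell^\circ\le B_\ell\le B_\ell^\circ$, and Lemma~\ref{lem:two}
completes the step. Now \eqref{finest} yields $aF^{-1}\le B\le F^{-1}$, which is
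the first assertion.

Let $N_\ell$ be the number of steps which have a cell in $(0,s_\ell]$. Each of
$E_\ell$, $E_\ell^*$, $S_\ell$, $S_\ell^*$ is evaluated by one sweep over the
cells, in which every $Z_k$ is applied at most once. Such a sweep takes at most
$N_\ell$ solves. We evaluate
\[
 B_\ell r=X_\ell(\widehat B_{\ell-1}-\lambda^{-1}I)X_\ell r+\lambda^{-1}r,\qquad
 \widehat B_{\ell-1}r=B_{\ell-1}(2\sqrt\theta\,r-\theta F_{\ell-1}B_{\ell-1}r).
\]
Thus the number $\nu_\ell$ of solves for $B_\ell$ satisfies $\nu_0\le2$ and
$\nu_\ell\le4N_\ell+2N_{\ell-1}+2\nu_{\ell-1}$. Since $N_0\ge1$ and $N_L=N$,
\begin{equation}\label{Sigma}
 \nu_L\le5\Sigma-N,\qquad\Sigma:=\sum_{\ell=0}^L2^{L-\ell}N_\ell .
\end{equation}
The other operations are proportional in number to $\sum_\ell2^{L-\ell}m_\ell$.
This sum is at most $3\Sigma$, because $m_\ell\le N_\ell+\ell$ and $2^L\le\Sigma$.

It remains to prove $\Sigma\le8\Lambda$. If $L=0$, then $\Sigma=N\le\Lambda$.
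Let $L\ge1$, and let $\ell(n)$ be the lowest level on which step $n$ has a cell.
Then $s_{\ell(n)}>\gamma_{n+1}$, and $\theta s_0>\max\{\lambda,\gamma_N\}$ by the
minimality of $L$. Hence $\theta s_{\ell(n)}>\max\{\lambda,\gamma_{n'}\}$ with
$n'=\min\{n+1,N\}$. Using $\theta^\beta=2$ we conclude
\[
 \Sigma\le2\sum_{n=1}^N2^{L-\ell(n)}
 =2\sum_{n=1}^N\Bigl(\frac{\gamma}{s_{\ell(n)}}\Bigr)^{\beta}
 \le4\sum_{n=1}^N\Bigl(\frac{\gamma}{\max\{\lambda,\gamma_{n'}\}}\Bigr)^{\beta}
 \le8\Lambda ,
\]
since each value of $n'$ occurs at most twice.
\end{proof}

To bound $\Lambda$ we assume that the time grid does not concentrate too strongly
at $T$. More precisely, let there be $\delta>0$ and $1\le q<2$ with
\begin{equation}\label{grid}
 T-t_{N-j}\ge\delta\,T\,(j/N)^q\qquad(j=1,\dots,N).
\end{equation}
Quasi-uniform grids satisfy this with $q=1$. Every grid with
$\tau_1\le\dots\le\tau_N$ satisfies it with $q=\delta=1$, however strongly it is
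refined at $t=0$.

\begin{corollary}\label{cor:work}
Assume \eqref{standing} with $c_0\le0$ and \eqref{grid}, and let $2^q<\theta<4$.
Then
\begin{equation}\label{Lambda}
 \Lambda\le\Bigl(\frac{\pi_1^2}{\delta}\Bigr)^{\beta}\frac{N}{1-\beta q}.
\end{equation}
In particular, let $c\ge0$ and $c_0=0$. Then the PCG-method with preconditioner
$B$ reduces the energy norm of the error in \eqref{reduced} by a factor
$\varepsilon\le\frac12$ with $O(N\log(1/\varepsilon))$ solves, where the constant
depends only on $\delta$, $q$ and $\theta$. If moreover the steps are equidistant
and $\theta=3$, then the condition number of $BF$ is at most $3+2\sqrt3$, and $B$
takes at most $14N+20N^{\beta}$ solves.
\end{corollary}

\begin{proof}
Since $1\le\pi_n\le\pi_1$, we have
$\gamma/\gamma_n\le\pi_1^2T/(T-t_{n-1})\le\pi_1^2\delta^{-1}(N/j)^q$ with
$j=N-n+1$. As $\beta q<1$, summation gives \eqref{Lambda}. For $c_0=0$ we have
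$\pi_1=1$, and the standard error bound for the CG-method applies. In the last
case $N_\ell\le3^{\ell-L}N+1$ and $2^L\le2N^\beta$. Hence
$\Sigma\le3N+4N^\beta$, which we insert into \eqref{Sigma}.
\end{proof}

For $c\ge0$ the inclusion $[\lambda,\lambda+T]$ alone gives
$O(N\sqrt{1+T/\lambda}\,\log(1/\varepsilon))$ solves. Note that we count all
solves equally. Late steps are visited more often than early ones, so $O(N)$
solves correspond to a bounded number of state equations when the spatial
problems are of comparable size.

Dirichlet conditions are included by choosing $V_n\subset H^1_0(\Omega)$.
If the final state is observed only on a subdomain, then $F=\lambda I+S^*\chi S$
with $0\le\chi\le I$. With $F_\ell=\lambda I+S_\ell^*\chi S_\ell$, the identity
\eqref{finest} and both lemmas keep their proofs. We then take the smallest
$L\ge0$ with $\gamma\theta^{-L}\le\lambda$, so that only the first case of
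\eqref{B0} occurs. The eigenvalues still lie in $[a,1]$. In the estimate of
$\Sigma$ only the term $n=N$ changes, and the work becomes
$O(\Lambda+(1+\gamma/\lambda)^\beta)$ solves, which is no longer uniform in
$\lambda$.

\subsection{Reduction to the final value}

For the particular right-hand side in \eqref{reduced} one can work in the smaller
space $V_N$, as in the penalized Hilbert uniqueness method \cite{CGL,Boyer}.
The optimal control is $u=S^*x$, where
\begin{equation}\label{dual}
 Gx=g,\qquad G:=\lambda I+SS^* .
\end{equation}
An error $e$ in $x$ causes an error of norm $\norm{S^*e}\le(Ge,e)^{1/2}$ in the
control. For \eqref{dual} no smoother is needed. Let
$G_\ell=\lambda I+S_\ell S_\ell^*$, so that $G_L=G$. Define $C_0$ on $V_N$ by the
formula \eqref{B0}, and put
\[
 C_\ell=\frac{2}{\sqrt\theta}\,C_{\ell-1}-C_{\ell-1}G_{\ell-1}C_{\ell-1}
 \quad(\ell=1,\dots,L),\qquad C=C_L .
\]

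\begin{theorem}\label{thm:dual}
Assume \eqref{standing} and let $\theta\in(2,4)$. Then $aG^{-1}\le C\le G^{-1}$,
and $C$ takes at most $24\Lambda$ solves. If $c\ge0$, $c_0=0$, $\theta=3$ and the
steps are equidistant, it takes at most $2N+8N^\beta$ solves.
\end{theorem}

\begin{proof}
We have
$(G_\ell x,x)=\lambda\norm x^2+\sum_{k\le m_\ell}w_k\norm{Z_k\cdots Z_1x}^2$,
and the norms in the sum do not increase with $k$. Their weighted mean square
over $(0,s_\ell]$ is therefore at most that over $(0,s_{\ell-1}]$. This gives
\[
 G_{\ell-1}\le G_\ell\le\theta\,G_{\ell-1}.
\]
As for $B_0$, we have $\frac12G_0^{-1}\le C_0\le G_0^{-1}$. If
$aG_{\ell-1}^{-1}\le C_{\ell-1}\le G_{\ell-1}^{-1}$, then \eqref{cheb}, divided by
$\theta$, yields
\[
 aG_\ell^{-1}\le aG_{\ell-1}^{-1}\le C_\ell\le\theta^{-1}G_{\ell-1}^{-1}
 \le G_\ell^{-1}.
\]
The number of solves now obeys $\nu_0\le2$ and
$\nu_\ell\le2N_{\ell-1}+2\nu_{\ell-1}$. Thus
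$\nu_L\le\Sigma-N+2^{L+1}\le3\Sigma$, and the bounds for $\Sigma$ and $2^L$ proved
above apply.
\end{proof}

In the equidistant case with $c\ge0$, a condition number below $6.5$ thus costs
asymptotically one additional state solve and one additional adjoint solve per
iteration.

The exponent $\beta$ can be taken arbitrarily close to $\frac12$. We show next
that $\frac12$ is the limit for preconditioners of $G$ which are built from the
step operators and work for arbitrary spaces $V_n$. The proof adapts the
Chebyshev argument from complexity theory \cite{NY}. We take $\alpha=c=0$. Then
$R_n=\Pi_n$, and every shifted solve is a multiple of $R_n$.

\begin{proposition}\label{prop:lower}
Let $\alpha=c=0$ and $N\ge2$. For every time grid and every $\lambda>0$ there are
finite dimensional spaces $V_n\subset H^1(\Omega)$ with the following property.
Suppose that a fixed sequence of linear combinations and applications of
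$R_1,\dots,R_N$ realizes a selfadjoint operator $C'$ on $V_N$ with
$\rho G^{-1}\le C'\le G^{-1}$, where $0<\rho<1$. Then the number of these
applications is at least
\[
 \sqrt{\rho/2}\ \sum_{j=1}^{N-1}\Bigl(\frac{t_j}{\lambda+T-t_j}\Bigr)^{1/2}-N .
\]
\end{proposition}

\begin{proof}
Put $r_j=(\lambda+T-t_j)/t_j$. Let $\Xi\subset[0,1]$ be a finite nonempty set
containing the $k+1$ extremal points of the Chebyshev polynomial
$\mathrm T_k(1-2\xi)$ for every $1\le k\le\max_jr_j^{-1/2}$. Choose mutually
$L^2$-orthogonal spaces $H_1,\dots,H_{N-1}\subset H^1(\Omega)$ of dimension
$2|\Xi|$. Split $H_j$ into orthogonal planes, one for each $\xi\in\Xi$, and choose
in this plane two lines whose angle has squared cosine $\xi$. Let $P_j$ and $P_j'$
be the orthogonal projections onto the sums of the first and of the second lines.
Then $Y_j=P_jP_j'P_j$ has spectrum $\Xi$ on $\ran P_j$. Let $V_n$ be the direct
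sum whose part in $H_j$ is $\ran P_j$ if $n=j+1$, is $\ran P_j'$ if $n=j$, and is
$H_j$ otherwise.

On $H_j$ the product $R_N\cdots R_n$ equals $I$ for $n>j+1$, $P_j$ for $n=j+1$,
and $P_jP_j'$ for $n\le j$. Hence $\ran P_j\subset V_N$ is invariant under $G$,
and $G=t_j(r_jI+Y_j)$ there. Let $R_j$ be applied $k_j$ times. Then $C'$ is a
linear combination of products with at most $k_j$ factors $R_j$. So
$P_jC'P_j=p(Y_j)$ on $\ran P_j$, with a polynomial $p$ of degree at most $k_j$.
The polynomial $h(\xi)=1-t_j(r_j+\xi)p(\xi)$ has degree at most $k:=k_j+1$, and
it satisfies $0\le h\le1-\rho$ on $\Xi$ and $h(-r_j)=1$.

We claim that $k\ge\sqrt{\rho/(2r_j)}$. This is clear if $k>r_j^{-1/2}$.
Otherwise we interpolate $h$ at the extremal points of $\mathrm T_k(1-2\xi)$.
The values of the Lagrange polynomials at $-r_j$ alternate in sign, so their
moduli add up to $\mathrm T_k(1+2r_j)$. Therefore
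\[
 1\le(1-\rho)\,\mathrm T_k(1+2r_j)\le e^{-\rho}\cosh(2k\sqrt{r_j})
 \le\exp(2k^2r_j-\rho),
\]
which proves the claim. Summation over $j$ finishes the proof.
\end{proof}

For $T-t_{N-j}=T(j/N)^q$ and $\lambda\le\tau_N$, the sum in
Proposition~\ref{prop:lower} is at least $\frac12\sum_{j\le N/2}(N/j)^{q/2}$.
This is not $O(N)$ if $q\ge2$. In this sense the restriction $q<2$ is necessary
for \eqref{dual}. The spaces in the proof are not standard finite element spaces,
and methods which use additional structure are not excluded.

\subsection{Negative zero-order coefficients}

If $c_0=-\kappa<0$, the eigenvalue bounds above are unchanged, but
\eqref{Lambda} contains a power of $\pi_1\approx e^{\kappa T}$. For uniformly
positive diffusion only finitely many directions are unstable, and these can be
left to the CG-method. We detect them by products of singular values, as in
dimension estimates for attractors \cite{Temam}.

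Let $0=\mu_1\le\mu_2\le\dots$ be the Neumann eigenvalues of $-\Delta$ on $\Omega$.
We assume
\begin{equation}\label{unstable}
 \alpha\ge\alpha_0>0,\qquad c\ge-\kappa,\qquad\kappa T\ge1,\qquad
 \kappa\tau_n\le\tfrac12\quad(n=1,\dots,N),
\end{equation}
and let $M$ be the number of indices $i$ with $\alpha_0\mu_i<31\kappa$. By Weyl's
law $M=O(1+(\kappa/\alpha_0)^{d/2})$, with a constant depending on $\Omega$.
Let $\bar n\ge0$ be the largest index with $T-t_{\bar n}\ge1/\kappa$. We denote by
$\widetilde G$ and $\widetilde C$ the operators of Theorem~\ref{thm:dual} for the
problem consisting of the steps $\bar n+1,\dots,N$, with $c_0=-\kappa$.

\begin{theorem}\label{thm:unstable}
Assume \eqref{unstable} and \eqref{grid}, and let $2^q<\theta<4$. Then
$\widetilde C$ takes at most $24(64/\delta)^\beta N/(1-\beta q)$ solves.
All eigenvalues of $\widetilde CG$ are at least $a$, and at most
\[
 M'=2M\,(3+\log_2(\kappa T))
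\]
of them exceed $7$. Hence the PCG-method for \eqref{dual} reduces the energy norm
of the error by a factor $\varepsilon\le\frac12$ within
$M'+O(\log(1/\varepsilon))$ iterations, where the constant depends only on
$\theta$.
\end{theorem}

\begin{proof}
For $0\le t\le\frac12$ we have $(1-t)^{-1}\le4^t$ and $1+30t\ge256^t$, by the
concavity of the logarithm. In particular $\norm{R_n}\le4^{\kappa\tau_n}$. Since
$\kappa(T-t_{\bar n})<\frac32$, we get $\pi_{\bar n+1}\le8$. Thus
$\gamma_{\bar n+1}/\gamma_n\le64\,T/(T-t_{n-1})$ for $n>\bar n$, and the work
bound follows as in Corollary~\ref{cor:work}. The lower eigenvalue bound follows
from $G\ge\widetilde G\ge a\widetilde C^{-1}$.

For $x\in V_N$ put $p_n=R_n\cdots R_Nx$ and $z=p_{\bar n+1}$. For $n>\bar n$ we
have $\norm z\le4^{\kappa(t_{n-1}-t_{\bar n})}\norm{p_n}$, and so
\begin{equation}\label{head}
 (\widetilde Gx,x)\ge\sum_{n>\bar n}\tau_n\norm{p_n}^2
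 \ge\norm z^2\int_0^{1/\kappa}16^{-\kappa r}\,dr\ge\frac{\norm z^2}{3\kappa}.
\end{equation}

For $n\le\bar n$ let $\Psi_n=R_n\cdots R_{\bar n}$ and
$\xi_n=\kappa(t_{\bar n}-t_{n-1})$, so that $p_n=\Psi_nz$. By the min-max
principle the singular values of $R_n$, in decreasing order, satisfy
$\sigma_i(R_n)\le(1+\tau_n(\alpha_0\mu_i-\kappa))^{-1}$. This is at most
$4^{\kappa\tau_n}$ for $i\le M$ and at most $256^{-\kappa\tau_n}$ for $i>M$.
Horn's inequality \cite[Theorem~3.3.4]{HJ2} states that
$\prod_{i\le k}\sigma_i(AA')\le\prod_{i\le k}\sigma_i(A)\sigma_i(A')$. It gives
\[
 \sigma_{2M}(\Psi_n)^{2M}\le\prod_{i\le2M}\sigma_i(\Psi_n)\le64^{-M\xi_n},
 \qquad\text{that is,}\qquad\sigma_{2M}(\Psi_n)\le8^{-\xi_n}.
\]
We sort the indices with $\xi_n\ge\frac14$ into the groups
$2^j\le\xi_n<2^{j+1}$, $j\ge-2$. At most $3+\log_2(\kappa T)$ groups are nonempty.
For the largest index $n'$ of each group we require $z$ to be orthogonal to the
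first $2M-1$ right singular vectors of $\Psi_{n'}$. These are at most $M'$ linear
conditions on $x$. Every $n$ in the group of $n'$ has
$\xi_{n'}\le\xi_n\le2\xi_{n'}$, so under these conditions
\[
 \norm{p_n}\le4^{\xi_n-\xi_{n'}}\,8^{-\xi_{n'}}\norm z\le2^{-\xi_n/2}\norm z .
\]
The steps with $\xi_n<\frac14$ have total length less than $1/(4\kappa)$, and for
them $\norm{p_n}^2\le2\norm z^2$. With \eqref{head} we arrive at
\[
 ((G-\widetilde G)x,x)=\sum_{n\le\bar n}\tau_n\norm{p_n}^2
 \le\Bigl(\frac12+\frac1{\ln2}\Bigr)\frac{\norm z^2}\kappa
 \le6\,(\widetilde Gx,x).
\]
Thus $(Gx,x)\le7(\widetilde C^{-1}x,x)$ on a subspace of codimension at most $M'$,
and the min-max principle bounds the number of eigenvalues above $7$.

For the iteration count we argue as in \cite{AL}. We multiply the Chebyshev
residual polynomial of $[a,7]$ by the factors $1-t/\eta$, where $\eta$ runs over
the eigenvalues above $7$. The product vanishes at these eigenvalues, and each
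factor lies in $[0,1]$ for $t\in[a,7]$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preconditioning of the all-at-once system}

We return to the matrix $\cT$ in \eqref{KKT}. Let $\omega=\max\{1,\lambda\}$ and
$\lambda'=\lambda\omega/(\lambda+\omega)$. For a symmetric positive definite
matrix $A$ define
\[
 \cP(A)=\mathcal L\,
 \blkdiag\bigl(A,\ (\lambda+\omega)D\cM,\ \omega^{-1}D\cM\bigr)\,\mathcal L^T,
 \qquad
 \mathcal L=\begin{pmatrix}
 I&-\frac{\omega}{\lambda+\omega}\cK^T\cM^{-1}&0\\0&I&0\\0&0&I\end{pmatrix},
\]
and let
\[
 W=\cM_T+\lambda'\,\cK^TD\cM^{-1}\cK .
\]
For $\lambda\le1$ the matrix $\cP(W)$ is the preconditioner derived in
\cite{Blank} from \cite{GS}. As observed in \cite{Blank},
$W=\cK^TD\bar F\cM^{-1}\cK$, where $\bar F$ is the matrix of $F$ with $\lambda'$
in place of $\lambda$. In the computations of \cite{Blank}, $\bar F$ is replaced
by $\lambda'I$. By the example at the beginning of Section~3, this approximation
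of $W$ can have relative condition number $1+\gamma/\lambda'$. We use instead the
matrix $\bar B$ of the operator \eqref{B}, built with $\lambda'$, and set
\[
 \widetilde W^{-1}=\cK^{-1}\cM\,\bar B\,D^{-1}\cK^{-T}.
\]

\begin{theorem}\label{thm:kkt}
Assume \eqref{standing} and let $\theta\in(2,4)$. Then $\cP(\widetilde W)$ is
symmetric positive definite, and all eigenvalues of $\cP(\widetilde W)^{-1}\cT$
lie in
\[
 [-1,-a/2]\cup[a,1].
\]
Applying $\cP(\widetilde W)^{-1}$ takes one application of $B$, $2N$ further
solves, and a fixed number of multiplications with $\cK$, $\cK^T$, $\cM^{\pm1}$
and $D^{\pm1}$.
\end{theorem}

\begin{proof}
The statement on the work is read off from the definitions. Substitute
$\bar y=\cK^{-1}\cM\bar v$ in the first block, and identify coefficient vectors
with elements of $U$, whose scalar product has the matrix $D\cM$. The quadratic
forms of $W$ and $\widetilde W$ become those of $\lambda'I+S^*S$ and $B^{-1}$.
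By Theorem~\ref{thm:main}, $\widetilde W$ is symmetric positive definite with
$a\widetilde W\le W\le\widetilde W$. Hence
\begin{equation}\label{PP}
 a\,\cP(\widetilde W)\le\cP(W)\le\cP(\widetilde W).
\end{equation}

For completeness we recompute the spectrum of $\cP(W)^{-1}\cT$, which for
$\omega=1$ is given in \cite{Blank}. After the same substitution, and in an
orthonormal eigenbasis of $S^*S$, the pair $\cT$, $\cP(W)$ splits into the pairs
\[
 \begin{pmatrix}\mu&0&1\\0&\lambda&-1\\1&-1&0\end{pmatrix},\qquad
 \begin{pmatrix}\mu+\omega&-\omega&0\\-\omega&\lambda+\omega&0\\
 0&0&\omega^{-1}\end{pmatrix},
\]
where $\mu\ge0$ runs over the eigenvalues of $S^*S$. The two matrices agree on all
vectors $(x_1,x_2,\omega(x_1-x_2))^T$, so $1$ is a double eigenvalue of the pair.
The third eigenvalue is the quotient of the determinants,
\[
 -\frac{\omega(\mu+\lambda)}{\omega(\mu+\lambda)+\mu\lambda},
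\]
which lies in $[-1,-\frac12]$ because $\omega\ge\lambda$.

Finally we use Ostrowski's theorem \cite[Theorem~4.5.9]{HJ1}. For symmetric $A$
and invertible $Y$, the $k$-th eigenvalue of $YAY^T$ is the $k$-th eigenvalue of
$A$ times a number between the extreme eigenvalues of $YY^T$. We take
$A=\cP(W)^{-1/2}\cT\cP(W)^{-1/2}$ and $Y=\cP(\widetilde W)^{-1/2}\cP(W)^{1/2}$.
By \eqref{PP} these numbers lie in $[a,1]$, and the inclusion follows.
\end{proof}

The bound \eqref{Lambda} does not involve the control cost, so it also holds for
$\lambda'$. Together with the standard estimate for MINRES this gives the
following result.

\begin{corollary}
Let $c\ge0$ and $c_0=0$, assume \eqref{grid}, and let $2^q<\theta<4$. For any
right-hand side, MINRES applied to $\cT$ with preconditioner $\cP(\widetilde W)$
reduces the preconditioned residual norm by a factor $\varepsilon\le\frac12$ with
$O(N\log(1/\varepsilon))$ solves. The constant depends only on $\delta$, $q$ and
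$\theta$.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

For a control acting on the whole domain and under the step condition
\eqref{standing}, the eigenvalue inclusion $[\lambda,\lambda+\gamma]$ of
\cite{Blank} can be replaced by a fixed interval through preconditioning.
No regularity of the coefficients in time and no relation between consecutive
meshes is needed. If $c\ge0$ and the time grid satisfies \eqref{grid}, the reduced
and the all-at-once system are both solved with $O(N\log(1/\varepsilon))$ elliptic
solves, uniformly in $\lambda$. Among our bounds, those for the equation
\eqref{dual} for the final value have the smallest constants.

Two restrictions remain. Lemma~\ref{lem:E} uses that the control acts everywhere,
so controls on a subdomain or on the boundary are not covered. Moreover, all
elliptic problems are solved exactly. How inexact solves and rounding errors
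affect the recursion, in particular for the large outlying eigenvalues of
Theorem~\ref{thm:unstable}, has not been studied here.

\begin{thebibliography}{99}\small

\bibitem{AL} O.~Axelsson and G.~Lindskog, On the rate of convergence of the
preconditioned conjugate gradient method, \emph{Numer. Math.} 48 (1986), 499--523.

\bibitem{AV} O.~Axelsson and P.~S. Vassilevski, Algebraic multilevel
preconditioning methods.~I, \emph{Numer. Math.} 56 (1989), 157--177.

\bibitem{BSZ} A.~Beigl, J.~Sogn and W.~Zulehner, Robust preconditioners for
multiple saddle point problems and applications to optimal control problems,
\emph{SIAM J. Matrix Anal. Appl.} 41 (2020), 1590--1615.

\bibitem{Blank} L.~Blank, Some notes concerning preconditioning of linear
parabolic optimal control problems, arXiv:2408.04954, 2024.

\bibitem{BSM} A.~Bouillon, G.~Samaey and K.~Meerbergen, On generalized
preconditioners for time-parallel parabolic optimal control,
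\emph{SIAM J. Sci. Comput.} 46 (2024), A2298--A2323.

\bibitem{Boyer} F.~Boyer, On the penalised HUM approach and its applications to
the numerical approximation of null-controls for parabolic problems,
\emph{ESAIM Proc.} 41 (2013), 15--58.

\bibitem{CGL} C.~Carthel, R.~Glowinski and J.-L. Lions, On exact and approximate
boundary controllabilities for the heat equation: a numerical approach,
\emph{J. Optim. Theory Appl.} 82 (1994), 429--484.

\bibitem{DD} A.~Dr\u{a}g\u{a}nescu and T.~F. Dupont, Optimal order multilevel
preconditioners for regularized ill-posed problems, \emph{Math. Comp.} 77 (2008),
2001--2038.

\bibitem{Garai} G.~Garai, Continuous two-sided ParaDiag convergence for parabolic
optimal control, arXiv:2612.17431, 2026.

\bibitem{GS} C.~Greif and D.~Sch\"otzau, Preconditioners for saddle point linear
systems with highly singular (1,1) blocks, \emph{Electron. Trans. Numer. Anal.}
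22 (2006), 114--121.

\bibitem{Hiptmair} R.~Hiptmair, Multigrid method for Maxwell's equations,
\emph{SIAM J. Numer. Anal.} 36 (1998), 204--225.

\bibitem{HJ1} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, Cambridge
University Press, 1985.

\bibitem{HJ2} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis},
Cambridge University Press, 1991.

\bibitem{KT} F.~Kwok and D.~N. Tognon, A parallel in time algorithm based on
ParaExp for optimal control problems, arXiv:2406.11478, 2024.

\bibitem{MNN} K.-A. Mardal, B.~F. Nielsen and M.~Nordaas, Robust preconditioners
for PDE-constrained optimization with limited observations, \emph{BIT} 57 (2017),
405--431.

\bibitem{MST} K.-A. Mardal, J.~Sogn and S.~Takacs, A robust and time-parallel
preconditioner for parabolic reconstruction problems using Isogeometric Analysis,
arXiv:2407.17964, 2024.

\bibitem{MSS} T.~P. Mathew, M.~Sarkis and C.~E. Schaerer, Analysis of block
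parareal preconditioners for parabolic optimal control problems,
\emph{SIAM J. Sci. Comput.} 32 (2010), 1180--1200.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.

\bibitem{PSW} J.~W. Pearson, M.~Stoll and A.~J. Wathen, Regularization-robust
preconditioners for time-dependent PDE-constrained optimization problems,
\emph{SIAM J. Matrix Anal. Appl.} 33 (2012), 1126--1152.

\bibitem{Temam} R.~Temam, \emph{Infinite-Dimensional Dynamical Systems in
Mechanics and Physics}, 2nd ed., Springer, 1997.

\bibitem{Vassilevski} P.~S. Vassilevski, \emph{Multilevel Block Factorization
Preconditioners}, Springer, 2008.

\end{thebibliography}
\end{document}
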